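# Convergence of the Harmonic Band of Complexon Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological signal processing splits a signal on $k$-simplices into gradient, curl and harmonic parts. We ask in which orders $k$ a complex sampled from a complexon carries harmonic signals. The complexon has one nontrivial component, of dimension $D$, which is continuous with values in $(0,1)$. All higher simplices are filled in. On the scale $(\log n)^{1/D}$, we prove that the lowest harmonic order equals the size of the smallest facet, and that the highest equals $D/(D+1)$ times the size of the largest facet. Both converge to explicit variational constants, and the second is determined by the norms of the complexon shift operators. For $D=1$, that is, for clique complexes of such graphons and block models, the rescaled harmonic orders converge to the whole interval between the two constants. This interval is a single point only under an exact balance condition.

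## I. Introduction

Topological signal processing (TSP) analyzes signals on a simplicial complex through its Hodge Laplacians [3]. Their kernels consist of the harmonic signals, which represent the homology of the complex. Two lines of research describe large complexes: limit theory and the topology of random complexes.

The first replaces a complex by a complexon [2], as graphon signal processing does for graphs [4]. Zhang, Jian, Ji, Tay and Wen [1] attach a complexon shift operator (CSO) to every dimension and prove spectral convergence in each fixed dimension. These operators act on vertex signals, so the theory does not say where harmonic signals occur.

The second line addresses this question for homogeneous models. Kahle [5], [6] showed that the rational homology of a sparse Erdős–Rényi clique complex typically lies in one order, at half the dimension. Fowler [8] found homology in several orders in a sparse multi-parameter model. Barmak and Farber [9] study the regime in which simplices of every dimension are random. For inhomogeneous models, the closest result I know is the formula of Doležal, Hladký and Máthé [10] for the clique number of a graphon sample.

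Inhomogeneity obstructs the usual arguments. Links can have a second eigenvalue bounded away from zero, which defeats the standard form of Garland's method [7]. Simplices of one size can have polynomially many cofaces in one part of the complex and none in another. The answer also changes: the homology of a clique complex can occupy a band of orders of logarithmic width.

For the complexons described in the abstract, the contributions are as follows:

- We determine the lowest and highest harmonic orders to first order, for every $D$.
- We express the highest order through the CSOs.
- For $D=1$, we prove that the band has no gap of width proportional to $\log n$, and we characterize when it shrinks to a point.
- For $D\ge2$, we prove that the band always has positive width and that an explicit upper part of it is filled.

## II. Preliminaries

### A. Simplicial Complex and Its Harmonic Signals

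For a finite complex $F$, let $\delta$ be the coboundary of the augmented real cochain complex. A signal on oriented $k$-simplices is *harmonic* if it lies in the kernel of $\delta^*\delta+\delta\delta^*$. This kernel is isomorphic to the reduced homology $\tilde H_k(F;\mathbb R)$. The *size* of a simplex is its number of vertices. A *facet* is a maximal simplex.

### B. Complexon

Fix $D\ge1$. Let $\Omega$ be a compact metric space with a probability measure $\mu$ of full support. Throughout, $W:\Omega^{D+1}\to(0,1)$ is symmetric and continuous. Finite $\Omega$ gives block models.

**Definition 1.** The *filled complexon* of $W$ has $W$ as its $D$-dimensional component and the constant $1$ in every other dimension. To sample it, draw $x_1,\dots,x_n$ independently from $\mu$. Call each $(D+1)$-subset $e\subset[n]$ a *hyperedge*, and declare it present independently with probability $p_e=W(x_e)$. The sample $F_n$ consists of the *cliques*, the sets all of whose hyperedges are present. Its *harmonic band* is
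$$\mathcal H_n=\{k:\tilde H_k(F_n;\mathbb R)\ne0\}.$$

We study samples because cut convergence alone cannot control homology: adding one cone vertex removes all homology and preserves the limit. We write $L=\log n$ and $\ell=L^{1/D}$. The abbreviation "whp" means with probability tending to one.

## III. Profiles and Complexon Shift

In this section, we introduce the constants that locate the band. Put $c=-\log W$. For a finite positive measure $a$ on $\Omega$ with mass $|a|$, define
$$\Phi_a(x)=\frac1{D!}\int c(x,\cdot)\,da^{\otimes D},\qquad E(a)=\frac1{D+1}\int\Phi_a\,da,\qquad S(a)=|a|-E(a).$$
For $D=1$, the functional $S$ is that of [10].

The *profile* of a vertex set $\varphi$ is $a_\varphi=\ell^{-1}\sum_{v\in\varphi}\delta_{x_v}$, and its *potential* is $\Phi_\varphi=\Phi_{a_\varphi}$. A vertex at $x$ extends a clique $\varphi$ of size $O(\ell)$ with probability $n^{-\Phi_\varphi(x)+o(1)}$.

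**Definition 2.** A measure $a$ is *saturated* if $\Phi_a\ge1$ everywhere. It is *realizable* if $S(a')\ge0$ for all $0\le a'\le a$. It is *strictly realizable* if, for some $\theta>0$, all such $a'$ satisfy $S(a')\ge\theta|a'|$.

**Definition 3.** Let $E_*$ be the minimum of $E$ over probability measures. Set
$$\omega=E_*^{-1/D},\qquad \kappa_+=\frac{D\,\omega}{D+1},\qquad \kappa_0=\frac{\omega}{(D+1)^{1/D}},$$
$$\kappa_-=\min\{|a|:a\text{ is realizable and saturated}\}.$$

A minimizer $\nu_*$ of $E$ satisfies $\Phi_{\nu_*}\ge(D+1)E_*$, with equality on its support. Hence
$$\Phi_{t\nu_*}\ge(t/\kappa_0)^D,\qquad S(a')\ge\big(1-(t/\omega)^D\big)|a'|\quad\text{for }a'\le t\nu_*.\tag{1}$$
In particular, $\kappa_-\le\kappa_0\le\kappa_+$. The minimum defining $\kappa_-$ is attained, by compactness and Lemma 1(a).

For $d\ge D$, a set of $d+1$ latent points forms a simplex with probability $\prod_eW(x_e)$. Integrating out all but two points gives the kernel of the CSO $T^{(d)}$ of [1].

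**Proposition 1.** Whp, the smallest facet of $F_n$ has size $(\kappa_-+o(1))\ell$ and the largest has size $(\omega+o(1))\ell$. Moreover,
$$E_*=\lim_{d\to\infty}d^{-(D+1)}\log\frac1{\|T^{(d)}\|}.$$

*Proof.* See Appendix A. For $D=1$, the size of the largest facet is due to [10]. ∎

## IV. Facets and Harmonic Signals

In this section, we identify facet profiles that force homology. Informally, the boundary of such a facet can be filled using vertices from a set $B$ without meeting a smaller obstruction.

**Definition 4.** A *witness* is a pair $(a,B)$, where $a$ is realizable and saturated and $B\subset\Omega$ is closed and nonempty, with the following property. Suppose that $0\le a'\le a$, that $y\ge0$ is supported on $B$, and that $a'+y$ is realizable with $\Phi_{a'+y}\ge1$ on $B$. Then $|a'+y|\ge|a|$.

A measure attaining $\kappa_-$ forms a witness with $B=\Omega$.

**Proposition 2.** Let $(a,B)$ be a witness and $\varepsilon>0$. Whp, some $k\in\mathcal H_n$ satisfies $\big|k/\ell-|a|\big|\le\varepsilon$.

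*Proof.* See Appendix B. ∎

**Proposition 3.** If $D=1$, every $\kappa\in(\kappa_-,\kappa_+)$ is the mass of a witness.

*Proof.* See Appendix C. ∎

## V. Convergence

We now state the main results. In all of them, $F_n$ is the sample of Definition 1 for a fixed continuous $W$ with values in $(0,1)$.

**Theorem 1 (Vanishing).** For every $\varepsilon>0$, whp:

1. $\tilde H_k(F_n;\mathbb R)=0$ for all $k\le(\kappa_--\varepsilon)\ell$;
2. $\tilde H_k(F';\mathbb Z)=0$ for all $k\ge(\kappa_++\varepsilon)\ell$ and all induced subcomplexes $F'$ of $F_n$.

*Proof.* See Appendix D. ∎

**Theorem 2 (Nonvanishing).** Let $\kappa\in\{\kappa_-\}\cup[\kappa_0,\kappa_+]$, or let $D=1$ and $\kappa\in[\kappa_-,\kappa_+]$. For every $\varepsilon>0$, whp some $k\in\mathcal H_n$ satisfies $|k/\ell-\kappa|\le\varepsilon$.

*Proof.* See Appendix E. ∎

The two theorems give the following at once.

**Corollary 1.** In probability, $\min\mathcal H_n/\ell\to\kappa_-$ and $\max\mathcal H_n/\ell\to\kappa_+$. If $D=1$ or $\kappa_-=\kappa_0$, then
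$$\mathcal H_n/\ell\longrightarrow[\kappa_-,\kappa_+]$$
in probability, in Hausdorff distance.

**Corollary 2.** If $D\ge2$, then $\kappa_-<\kappa_+$. If $D=1$, then $\kappa_-=\kappa_+$ exactly when some minimizer $\nu_*$ has constant potential on $\Omega$.

*Proof.* For $D\ge2$, the inequality $(1+1/D)^D<D+1$ gives $\kappa_0<\kappa_+$.

Let $D=1$. If $\Phi_{\nu_*}\equiv1/\kappa_+$, every saturated $a$ satisfies $1\le\int\Phi_a\,d\nu_*=|a|/\kappa_+$.

Conversely, suppose $\kappa_-=\kappa_+$. Saturated measures form a convex set, and all measures near $\kappa_+\nu_*$ are realizable by (1) and Lemma 1(b). So no saturated measure has mass below $\kappa_+$. The minimax theorem gives a probability measure $\nu$ with $\Phi_\nu\le1/\kappa_+$ everywhere. This $\nu$ minimizes $E$, so also $\Phi_\nu\ge1/\kappa_+$. ∎

## VI. Examples

### A. Two Communities

Let $D=1$, with edge probability $p$ inside each of two blocks and $p'$ between them. Adding the two saturation inequalities gives $|a|\log(1/pp')\ge2$, and a realizable uniform measure attains equality.

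If $p'\ge p$, the limiting band is the point $2/\log(1/pp')$. If $p'<p$, it is
$$\Big[\frac2{\log(1/pp')},\ \frac1{\log(1/p)}\Big].$$
For $p=1/2$ and $p'=1/8$, the harmonic orders run from about $\frac12\log_2n$ to about $\log_2n$, with gaps of size $o(\log n)$.

### B. Constant Higher-Order Component

If $W\equiv p$, then $\kappa_-=\kappa_0=(D!/\log(1/p))^{1/D}$, so the whole band is filled. For $D=2$, its endpoints have ratio $2/\sqrt3$.

## VII. Conclusion

For filled complexons with one continuous component in $(0,1)$, the extreme facet sizes determine both ends of the harmonic band. For clique complexes they determine its entire limit, and community structure can turn a point into an interval. The results locate orders only to within $o(\ell)$, and the lower vanishing theorem uses real coefficients. For $D\ge2$, I have not determined whether the range $(\kappa_-,\kappa_0)$ is always filled.

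## Appendix A. Proof of Proposition 1

We first fix notation and prove three lemmas used throughout.

Given $\eta>0$, partition $\Omega$ into *cells* $\Omega_1,\dots,\Omega_q$ of positive measure and diameter at most $\eta$, such that $c$ varies by at most $\eta$ on each product of cells. Let $\hat c$ be the infimum of $c$ on each product, and define $\hat p,\hat\Phi,\hat E,\hat S$ from $\hat c$. Let $V_i$ be the set of vertices in $\Omega_i$.

We condition on the latent points and assume $|V_i|\ge\mu(\Omega_i)n/2$, which holds whp. Fix $p_0>0$ with $p_0\le W\le1-p_0$, and put $\Lambda=\omega+1$. Convergence of measures is weak convergence, under which potentials converge uniformly.

**Lemma 1.**

(a) If $a_j\to a$, every $a'\le a$ is a limit of measures $a_j'\le a_j$. If the $a_j$ are profiles and $\ell\to\infty$, the $a'_j$ can be taken to be profiles of subsets.

(b) A strictly realizable measure has a neighborhood of strictly realizable measures with a common $\theta$.

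(c) A realizable saturated measure is a limit of strictly realizable measures with $\Phi>1$ everywhere.

*Proof.* (a) Approximate $da'/da$ in $L^1(a)$ by continuous functions $g$ with values in $[0,1]$, and use $ga_j$. For profiles, round on fine cells.

(b) There is $m_0>0$ such that $S(a')\ge|a'|/2$ whenever $|a'|\le m_0$. For larger submeasures, use compactness: a limit of measures $a_j'\le a_j$ is at most $\lim a_j$.

(c) Start from $(1-t)a$, whose submeasures satisfy $S(a')\ge t|a'|$. While the potential is at most $1$ somewhere, add an atom of mass $t^2$ there. Each atom raises the potential everywhere by at least a constant times $t^2$, so the total added mass is $O(t)$.

The derivative of $S$ in the direction $\delta_x$ is $1-\Phi(x)$. Thus adding any part of these atoms to $a'$ lowers $S$ by at most $O(t^3)$. For small $t$, every submeasure of mass at least $m_0$ therefore has $S\ge tm_0/2$. ∎

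A *near-clique* is a vertex set with at most $\Delta=\ell^{D+0.6}$ absent hyperedges.

**Lemma 2.** For every $\varepsilon>0$, whp every near-clique $X$ satisfies $S(a_X)\ge-\varepsilon$ and $|X|\le(\omega+\varepsilon)\ell$.

*Proof.* Fix the cell counts of $X$, with $|X|\le\Lambda\ell$. There are at most $n^{|X|}$ such sets and $e^{O(\Delta\log\ell)}$ choices of absent hyperedges. The expected number of these near-cliques is therefore at most $\exp(\ell^{D+1}(\hat S(a_X)+o(1)))$.

There are $\ell^{O(q)}$ cell counts, and $|S-\hat S|=O(\eta)$. This proves the first bound for $|X|\le\Lambda\ell$. The size bound for these sets follows from $E(a)\ge E_*|a|^{D+1}$. Larger sets are excluded because subsets of near-cliques are near-cliques. ∎

A *state* $(\tau,U)$ is a pair of disjoint vertex sets with the following law $P$ on the hyperedges in $\tau\cup U$. Those with at most one vertex in $U$ are present. The others are *free*, and are present independently with probabilities $p_e$. A sequence of states is *large* if $|\tau|=o(\ell)$ and $|U\cap V_i|\ge n^{1-o(1)}$ for all $i$.

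To *plant* a measure $a$, choose a uniformly random list $\sigma$ of distinct vertices, with a prescribed number $\ell a(\Omega_i)+O(1)$ from each $U\cap V_i$. Fix a pattern $\mathcal M$ of hyperedges in this list, with each vertex in at most two of them. For $R\subset\mathcal M$, let $Q_R$ be the law obtained by making $R$ absent and every other hyperedge in $\tau\cup\sigma$ present.

**Lemma 3.** Suppose $a$ is strictly realizable, $\eta$ is small, and the states are large. Then $\mathbb E_P(dQ_R/dP)^2=1+o(1)$, uniformly in $R$. Consequently, $Q_R$ and $P$ are within $o(1)$ in total variation, and for large $n$ every event $\mathcal A$ satisfies $P(\mathcal A)\ge Q_R(\mathcal A)^2/2$.

*Proof.* Take two independent lists, with intersection $I$ of size $j$. Their contribution to the second moment is at most $p_0^{-j}\prod p_e^{-1}$, where the product is over free hyperedges in $\tau\cup I$.

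By Lemma 1(b), the hyperedges inside $I$ contribute at most $\exp(\ell^{D+1}E(a_I))\le n^{(1-\theta)j}$. There are $O(j|\tau|\ell^{D-1})=o(jL)$ others. An intersection of size $j$ has probability at most $n^{-(1-o(1))j}$. The sum over $j\ge1$ is $o(1)$. The consequences follow from Cauchy–Schwarz. ∎

If the planted measure has $\Phi>1$ everywhere and $\eta$ is small, then $\tau\cup\sigma$ is a facet whp under $Q_\emptyset$. Indeed, each other vertex extends it with probability at most $n^{-1-\theta'}$ for a fixed $\theta'>0$.

We next prove Proposition 1. Lemma 2 bounds the largest facet. Planting $t\nu_*$ for $t<\omega$ gives the matching lower bound, by (1) and Lemma 3.

Planting the measures from Lemma 1(c) gives facets of size at most $(\kappa_-+\varepsilon)\ell$. Conversely, a clique of size at most $\Lambda\ell$ with $\min\Phi_\varphi\le1-\varepsilon$ fails to extend with probability at most $\exp(-n^{\varepsilon/3})$. There are $e^{O(L^2)}$ candidate sets, so whp none is a facet. By Lemmas 1(a) and 2, limits of facet profiles are therefore saturated and realizable. Their mass is at least $\kappa_-$.

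Finally, for $d+1$ points with empirical distribution $\nu$,
$$\prod_eW(x_e)=\exp\big(-d^{D+1}E(\nu)+O(d^D)\big).$$
This bounds the kernel of $T^{(d)}$ from above. For the lower bound, use $\|T^{(d)}\|\ge\langle1,T^{(d)}1\rangle$. The empirical distribution falls in any fixed neighborhood of $\nu_*$ with probability at least $e^{-O(d)}$. ∎

## Appendix B. Proof of Proposition 2

Let $[\tau,U]$ denote the family of cliques $\varphi$ with $\tau\subset\varphi\subset\tau\cup U$. Its chain complex omits boundary terms outside the family and is graded by size. Thus the homology of $[\emptyset,[n]]$ in size $s$ is $\tilde H_{s-1}(F_n)$. Coefficients in this appendix are real.

The first lemma gives vanishing by composing homotopies, each of which works on only part of the complex.

**Lemma 4.** Take a state $(\tau,U)$ and a set $\sigma\subset U$ with $|\tau\cup\sigma|\le\Lambda\ell$. Fix the free hyperedges in $\tau\cup\sigma$ arbitrarily, and put $N_i=|(U\setminus\sigma)\cap V_i|$. For large $n$, the following holds with probability at least $1-e^{-L^3}$.

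If $[\tau,U]$ has homology in a size $s\le\Lambda\ell-1$, then it contains a clique $\varphi$ of size $s$ such that
$$N_i\,n^{-\Phi_\varphi(x)}\le n^{4\Lambda^D\eta}\qquad\text{for all $i$ and all }x\in\Omega_i.$$

*Proof.* Write $\lesssim$ for inequality up to a factor $n^{o(1)}$, and put $w=n^{\Lambda^D\eta}$.

*Weights.* Give cochains the norm $\|f\|^2=\sum m(\varphi)f(\varphi)^2$, where $m(\varphi)=\prod\hat p_e/p_e$ over the free hyperedges in $\varphi$. Then $1\le m(\varphi\cup v)/m(\varphi)\le w$.

Let $p(v|\varphi)$ be the product of $p_e$ over free hyperedges with $v\in e\subset\varphi\cup v$. Define $\hat p(v|\varphi)$ likewise; it depends on $v$ only through its cell. For $v\in(U\setminus\sigma)\cap V_i$, set
$$\lambda_i(\varphi)=N_i\hat p(v|\varphi),\qquad \alpha(v|\varphi)=\frac{\mathbf 1[v\notin\varphi,\ \varphi\cup v\text{ is a clique}]}{N_i\,p(v|\varphi)}.$$
Put $\lambda=\max(w^4,\lambda_1,\dots,\lambda_q)$.

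We have $\lambda_i(\varphi)\ge N_in^{-\Phi_\varphi(x)}$ for $x\in\Omega_i$. It therefore suffices to prove vanishing in size $s$ when every clique of that size has $\max_i\lambda_i\ge w^4$.

*Concentration.* For a fixed clique $\varphi$, the terms $\lambda_i\alpha(v|\varphi)$ are independent. Each is $0$ or $m(\varphi\cup v)/m(\varphi)$, and their sum over cell $i$ has mean $\lambda_i-O(\ell)$. Bernstein's inequality gives
$$\lambda_i\Big|\sum_{v\in V_i}\alpha(v|\varphi)-1\Big|\lesssim\sqrt{w\lambda}.\tag{2}$$
In particular, the sum of $m(\varphi\cup v)/m(\varphi)$ over all extensions is $\lesssim\lambda(\varphi)$. So is the number of extensions.

Let $u\ne v$ be extensions of a clique $\rho$, with $v\notin\sigma$. Let $A_{uv}$ indicate that all hyperedges in $\rho\cup\{u,v\}$ containing both $u$ and $v$ are present. Put $M_\rho(u,v)=1-A_{uv}/\mathbb EA_{uv}$, and set the diagonal entries to $1$.

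Given the set of extensions, the off-diagonal entries are centered, independent up to symmetry, and bounded by $e^{O(\ell^{D-1})}=n^{o(1)}$. A matrix with at most $N$ rows and columns, whose entries are independent, centered and bounded by $K$, has norm at most $CK(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ [15, Thm. 4.4.5]. Applying this to each triangle gives
$$\|M_\rho\|\lesssim\sqrt{\lambda(\rho)}.\tag{3}$$
Allowing polylogarithmic factors, (2) and (3) fail with probability $O(e^{-L^4})$ for each set. A union bound covers all $e^{O(L^2)}$ sets.

*Partial homotopies.* Define $(h_if)(\varphi)=\sum_{v\in V_i}\alpha(v|\varphi)f(v,\varphi)$. Expanding the coboundaries gives
$$(\delta h_i+h_i\delta)f(\varphi)=f(\varphi)\sum_{v\in V_i}\alpha(v|\varphi)+\sum_{u\in\varphi\setminus\tau}\pm\sum_{v\in V_i}M_{\varphi-u}(u,v)\,\alpha(v|\varphi-u)\,f(v,\varphi-u).\tag{4}$$

Adding, deleting or swapping one vertex changes each $\lambda_i$ by at most a factor $\Gamma=n^{o(1)}$. Let $\chi_i$ be the indicator of $\lambda_i\ge\Gamma^{-2q-2}\lambda$. On cochains of size $s$, set
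$$R_i=1-\delta\chi_ih_i-\chi_ih_i\delta.$$
This operator sends each cocycle to a cohomologous cocycle. It couples only cliques that differ by at most one swap.

Let $|\delta|$ be the coboundary with its signs removed. Cauchy–Schwarz and the bound after (2) give $\||\delta|\lambda^{-1/2}\|\lesssim1$. Entrywise, $|\chi_ih_i|\lesssim\lambda^{-1}|\delta|^*$. Hence $\|R_i\|\lesssim1$.

Now restrict $R_i$ to the rows $\varphi$ for which $\chi_i=1$ at $\varphi$ and at every $\varphi-u$. On these rows, (4) applies. By (2), its first coefficient differs from $1$ by $\lesssim\sqrt{w/\lambda}$. Its second term is a sum of blocks indexed by $\rho=\varphi-u$, and each clique belongs to at most $s$ blocks.

By (3), a block has weighted norm $\lesssim\sqrt w\,(w/\lambda)\sqrt\lambda\le w^{-1/2}$. So this restriction of $R_i$ has norm $\lesssim w^{-1/2}$.

*Composition.* Assign each clique of size $s$ to an index $i$ with $\lambda_i=\lambda$. Let $\Pi_i$ be the corresponding coordinate projection. The nonzero columns of $\Pi_iR_1\cdots R_{i-1}$ lie within $q$ swaps of such a clique, so they index rows of the kind just considered. Therefore
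$$\|\Pi_iR_1\cdots R_q\|\lesssim w^{-1/2},$$
and $\|R_1\cdots R_q\|<1$ for large $n$. A cocycle of minimal norm in its class must then be zero. ∎

The next lemma will turn an exponentially small probability of homology into a probability tending to one. Its use of antichains follows Erdős [13].

**Lemma 5.** Fix $\alpha>0$. Suppose that, along a sequence of $n$ and of latent points, $F_n$ has homology in an interval $I_n$ of sizes with probability at most $1-\alpha$.

Then for every $C$ there are large states $(\tau,U)$ along this sequence, and intervals $I_n'$ obtained by shortening $I_n$ by $o(\ell)$ at both ends, such that $[\tau,U]$ has homology in $I_n'$ with probability at most $e^{-C\ell}$.

*Proof.* Fix a set $T_0$ of $D-1$ vertices. Start from the state $(T_0,[n]\setminus T_0)$, in which all hyperedges are free. Let $f$ indicate that the current complex has homology in the current interval, and let $\pi=\mathbb Ef$. The current complex is $F_n$ at the first step and $[\tau,U]$ afterwards.

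We take at most $\varepsilon'\ell$ steps, with $\varepsilon'$ small. Write $\xi$ for any error bounded by $\exp(-n^{c'})$ with $c'>0$ fixed.

*One step.* Choose $u$ uniformly from a set $T\subset U$ specified below. Call $v\in U-u$ *eligible* if all hyperedges in $\tau\cup\{u,v\}$ are present, except possibly the *switch* $T_0\cup\{u,v\}$. Choose an eligible $v$ uniformly.

Put $\tau'=\tau\cup\{u,v\}$. Let $U'$ consist of the remaining $z\in U$ for which all hyperedges $e$ with $z\in e\subset\tau'\cup z$ are present. Given these choices, the hyperedges in $\tau'\cup U'$ with at least two vertices in $U'$ are unexamined. They define the state $(\tau',U')$.

Let $g$ indicate that this state has homology in the interval shortened by one at both ends, and put $\pi'=\mathbb Eg$.

By Chernoff's bound, outside an event of probability $\xi$ each cell retains at least half its expected size. We only pass to such states. Their cells keep $n^{1-O(\varepsilon')}$ vertices throughout. Outside probability $\xi$, at least $n^{0.8}$ vertices are eligible.

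*Switching.* We claim that, for each fixed $t$,
$$\mathbb E[(1-f)g]\le O(t^{-1/2})\,\pi+\xi.\tag{5}$$

Call a set *independent* if $T_0\cup\{v,v'\}$ is absent for each of its pairs. A set of $\sqrt n$ vertices contains $\Theta(n)$ subsets of size $t$ that share no pair. So, outside probability $\xi$, every such set contains an independent $t$-set.

Fix $u$ and condition on everything except the switches. Partition the eligible vertices into independent $t$-sets and at most $\sqrt n$ singletons. For one part $J$, condition also on the switches outside $J$. The states associated with the vertices of $J$ are now determined. Let $r$ of them have $g=1$.

Turning on some switches in $J$ enlarges the current complex. By independence, the quotient is the direct sum of the complexes of their states. If one of these has $g=1$, the long exact sequence shows that $f=1$ before or after the change.

Thus, with the other switches fixed, $\{f=0\}$ is an antichain in these $r$ switches. Each switch is a mixture containing a fair coin with weight $2p_0$. For $r\ge1$, Sperner's theorem gives $P(f=0)=O(r^{-1/2})$, and a single switch gives $P(f=1)\ge p_0$. Hence
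$$rP(f=0)\le O(\sqrt{|J|})\,P(f=1).$$
Summing over the parts and dividing by the number of eligible vertices proves (5).

*Decorrelation.* Expand $f$ in the orthonormal Fourier basis of the free hyperedges. Split $U$ into blocks of about $n^{1/4}$ vertices. For a block $T$, let $\mathcal T$ be the $\sigma$-field of the hyperedges meeting it. Each nonconstant character is measurable for at most $D+1$ blocks. We can therefore choose $T$ with
$$\operatorname{Var}\mathbb E[f|\mathcal T]\le o(1)\operatorname{Var}f.$$

Let $N(u)$ be the set of $z\in U-u$ for which $\tau\cup\{u,z\}$ is a clique. Let $\mathcal N$ be generated by $\mathcal T$, $u$, $v$ and the hyperedges in $\tau\cup N(u)\cup v$. Then $g$ is $\mathcal N$-measurable. Given $\mathcal T,u,v$, conditioning on $\mathcal N$ retains exactly those characters whose vertices in $U$ lie in $N(u)\cup v$.

Put $\theta=(1-p_0)^{\binom{|\tau|}{D-1}}$ and fix $j$. Outside probability $\xi$, any $j$ vertices of $U\setminus T$ lie in $N(u)\cup v$ with probability at most $\theta^j+o(1)$, given $\mathcal T$. Taking $j=1$ yields
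$$\operatorname{Var}\mathbb E[f|\mathcal N]\le\vartheta\,\pi(1-\pi)+\xi,\qquad\vartheta=\theta+o(1)\le1-p_0/2.\tag{6}$$

Moreover, $\vartheta$ can be taken arbitrarily small once $|\tau|$ is large and $\pi$ is small. For $D\ge2$ this follows from the formula for $\theta$.

For $D=1$, use the following consequence of hypercontractivity [16, Chs. 9–10]. For independent bits with biases in $[p_0,1-p_0]$, an indicator of mean $x$ has squared Fourier weight at most $C(p_0)^dx^{3/2}$ in degrees at most $d$. Characters on fewer than $j$ vertices have degree below $j^2$. Applying the bound conditionally on $\mathcal T$, they contribute at most
$$C_j\,\mathbb E\big(\mathbb E[f|\mathcal T]^{3/2}\big)\le C_j\,\pi\sqrt{\pi+o(1)}.$$
The other characters contribute at most $(\theta^j+o(1))\pi$. Choose $j$ large and then $\pi$ small.

*Iteration.* By (5), (6) and Cauchy–Schwarz,
$$(1-\pi)\pi'\le O(t^{-1/2})\,\pi+\sqrt{\vartheta\,\pi(1-\pi)\,\pi'(1-\pi')}+\xi.\tag{7}$$
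Suppose $\pi\le x$, where $e^{-C\ell}\le x\le1-\alpha$. If $\pi'>(1-\gamma)x$, division of (7) by $(1-\pi)\pi'$ gives
$$1\le\frac{O(t^{-1/2})}{\alpha(1-\gamma)}+\sqrt{\frac{\vartheta(1+\gamma/\alpha)}{1-\gamma}}+o(1).$$
This is false for small fixed $\gamma$ and large $t$. So some next state with large cells has homology probability at most $(1-\gamma/2)x$.

Fix $M$. After boundedly many steps, $x$ and $\vartheta$ are small enough that (7), with $t$ large, gives $\pi'\le x/(2M)$. Each further step then divides the bound by $M$. We reach $e^{-C\ell}$ within $C\ell/\log M+O(1)$ steps. Letting $M$ tend to infinity slowly proves the lemma. ∎

We now prove Proposition 2. Suppose that, along a subsequence, $F_n$ has no homology in the sizes $(|a|\pm3\varepsilon)\ell$ with probability bounded away from zero. Choose $a^\sharp$ close to $a$ as in Lemma 1(c), and then choose $\eta$ small. Lemma 5 gives large states $(\tau,U)$ in which homology in the sizes $(|a|\pm2\varepsilon)\ell$ has probability at most $e^{-2\Lambda\ell}$.

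Plant $a^\sharp$, with a pattern $\mathcal M$ that covers $\sigma$, and sample from $Q_\emptyset$. Let $X_R$ be $[\tau,U]$ after the hyperedges of $R\subset\mathcal M$ are deleted. It has the law given by $Q_R$. Let $Y_R$ be its restriction to $\tau$, $\sigma$ and the cells meeting $B$.

Whp, three things hold: $\tau\cup\sigma$ is a facet, Lemma 2 holds inside $U$, and Lemma 4 holds for every $Y_R$.

*No $Y_R$ then has homology in a size below $(|a|-\varepsilon)\ell$*, provided $a^\sharp$ is close enough to $a$ and $\eta$ is small enough. Otherwise, let $a^\sharp\to a$ and $\eta\to0$, and take a limit of the profiles supplied by Lemma 4. It has the form $a'+y$, with $a'\le a$ and $y$ supported on $B$. It is realizable, has potential at least $1$ on $B$, and has mass at most $|a|-\varepsilon$. This contradicts Definition 4.

Form the Koszul-type complex $K(X)=\bigoplus_{R\subset\mathcal M}C(X_R)$. A generator $(\varphi,R)$ has degree $|\varphi|+|R|$. The differential deletes a vertex of $\varphi$ or an element of $R$, with the usual signs.

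For fixed $\varphi$, the set $R$ ranges over all subsets of $\{e\in\mathcal M:e\not\subset\varphi\}$. This gives an acyclic complex unless $\varphi\supset\sigma$. Since $\tau\cup\sigma$ is a facet, $K(X)$ has one-dimensional homology. It lies in degree $s=|\tau\cup\sigma|$ and is detected by the coefficient of $(\tau\cup\sigma,\emptyset)$. The same holds for $K(Y)$, so the inclusion $K(Y)\subset K(X)$ is an isomorphism on homology.

Let $K'$ be the subcomplex with $s-|R|\ge(|a|-\varepsilon)\ell$. Filtering by $|R|$ and using the vanishing for $Y_R$ shows that $K(Y)/K'(Y)$ has no homology in degree $s$. The generator therefore comes from $K'(Y)\subset K'(X)$. So $K'(X)$ has homology in degree $s$, and some $X_R$ has homology in a size between $(|a|-\varepsilon)\ell$ and $s$.

For some fixed $R$, this event has $Q_R$-probability at least $2^{-|\sigma|-1}$. By Lemma 3, its $P$-probability is at least $2^{-2|\sigma|-3}>e^{-2\Lambda\ell}$. This is a contradiction. ∎

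## Appendix C. Proof of Proposition 3

We use a constrained version of the mountain-pass argument [14].

By Lemma 1, there is a finitely supported, realizable and saturated $a_0$ with $|a_0|<\kappa$. Restrict $\Omega$ to a finite net containing its support, fine enough that the restricted $\kappa_+$ exceeds $\kappa$. Measures are now vectors, and $\Phi_a=ca$. Let
$$P=\{a\ge0:ca\ge1\},\qquad A=\{a\in P:|a|\le\kappa\}.$$

Write $a_T$ for the restriction of $a$ to a set $T$ of coordinates. For $\zeta>0$, put
$$G(a)=\max_T\big(-S(a_T)\big),\qquad f=G-\zeta S.$$
Since $S$ is concave in each coordinate, $G(a)=\max_{0\le a'\le a}(-S(a'))\ge0$. On $P$, the function $f$ has compact sublevel sets and satisfies $f(a)\ge-\zeta|a|/2$.

*Critical points.* Call a point *critical* on a convex set if no direction into the set has negative derivative. At a critical point $a$ on $A$ or $P$, some convex combination $g$ of the active gradients of $f$ satisfies the multiplier equation
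$$g=cb+\nu-r\mathbf 1.$$
Here $b\ge0$ is supported on $J=\{j:(ca)_j=1\}$, the vector $\nu\ge0$ vanishes on $\operatorname{supp}a$, and $r\ge0$. For $P$ we have $r=0$.

Since $ca_T\le ca$, we have $g\le0$ on $J$. If $T$ is active and $j\in T\cap\operatorname{supp}a$, then $S(a_T)\le S(a_{T-j})$ forces $(ca_T)_j\ge1$. Hence $g\ge\zeta(ca-1)\ge0$ on $\operatorname{supp}a$. It follows that
$$\operatorname{supp}b\subset J,\qquad cb\le r\ \text{ on }\operatorname{supp}b,\qquad cb\ge r\ \text{ on }\operatorname{supp}a.\tag{8}$$

If $b=0$, then $ca=1$ on $\operatorname{supp}a$. In this case $f(a)=-\zeta|a|/2$, and (8) holds with $(b,r)$ replaced by $(a,1)$. This case always occurs on $P$, because $r=0$ and $c>0$. In every case, we may rescale so that (8) holds with $|b|=1$.

*The pass.* Let $a_*=\kappa_+\nu_*$, computed on the net. Then $f(a_*)=-\zeta\kappa_+/2<\min_Af$.

Let $A'$ be either $\{a_0\}$ or $A$. Let $t$ be the least level at which the component of $a_*$ in $\{f\le t\}\cap P$ meets $A'$. Let $O$ be the component of $a_*$ in $\{f<t\}\cap P$. Then $O\cap A'=\emptyset$.

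We claim that $\overline O$ contains a point at level $t$ that is critical on $P$, or that lies in $A'$ and is critical there. Suppose the first alternative fails, and take $x\in\overline O$ at level $t$. There are $z\in P$ and $u_0>0$ such that $f$ decreases at a uniform rate along
$$y+u(z-y),\qquad0\le u\le u_0,$$
for all $y\in P$ near $x$. The endpoints lie in one convex subset of $\{f<t\}$. Taking $y\in O$ shows that this subset lies in $O$.

So for every nearby $y$ with $f(y)\le t$, the segment lies in $O$ for $u>0$. Hence $\overline O$ is open and closed in $\{f\le t\}\cap P$, and it contains some $x\in A'$ at level $t$. If $x$ were not critical on $A'$, we could choose $z\in A'$ and obtain a point of $O\cap A'$. This proves the claim.

For $A'=\{a_0\}$, the claim shows that $t$ is $f(a_0)$ or a critical value on $P$. Both are at most $0$. Therefore $t\le0$ also for $A'=A$.

For $A'=A$, we have $t\ge-\zeta\kappa/2$, so any critical point on $P$ at level $t$ lies in $A$. Either alternative thus gives a point $a\in A\cap\overline O$ that is critical on $A$. It satisfies $|a|=\kappa$, condition (8), and $G(a)\le\zeta S(a)\le\zeta\kappa/2$.

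*The limit.* Refine the net, let $\zeta\to0$, and take weak limits of $a$ and $b$. We obtain a realizable saturated $a$ of mass $\kappa$, a probability measure $b$, and $r>0$ such that
$$\int\Phi_a\,db=1,\qquad\Phi_b\le r\ \text{ on }B:=\operatorname{supp}b,\qquad\Phi_b\ge r\ \text{ on }\operatorname{supp}a.$$
For $a'$ and $y$ as in Definition 4,
$$1\le\int\Phi_b\,d(a'+y)\le1-r(|a|-|a'|)+r|y|.$$
Thus $|a'+y|\ge|a|$, and $(a,B)$ is a witness. ∎

## Appendix D. Proof of Theorem 1

For part 1, apply Lemma 4 with $\tau=\sigma=\emptyset$. Homology in order $k\le(\kappa_--\varepsilon)\ell$ would give a clique of size $k+1$ with $\Phi\ge1-O(\eta)$ everywhere. As $\eta\to0$, Lemmas 1(a) and 2 would yield a realizable saturated measure of mass at most $\kappa_--\varepsilon$. This is impossible.

For part 2, we use integer coefficients. The first step below extends Kahle's decomposition into small clusters [5].

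Call a family of cliques *convex* if it contains every set lying between two of its members. Such a family has a chain complex, obtained by omitting boundary terms outside it. Let $\operatorname{top}$ denote its largest size with nonzero homology.

An order-preserving map to a poset filters this complex by its fibers. So $\operatorname{top}$ is at most the maximum of $\operatorname{top}$ over the fibers. We call this *splitting*.

**Step 1: small cores.** Allow two moves between near-cliques. We may delete any vertex. We may add $v$ to $X$ if $\hat\Phi_X(x_v)\ge1+\varepsilon$. Put $h=\lceil\ell^{0.8}\rceil$.

We claim that whp every clique $\sigma$ has a *core* $Z$ of size $O(\ell)$, such that each set reachable from $\sigma$ has fewer than $h$ vertices outside $Z$ in every cell.

Start with $Z=\sigma$. If the property fails, stop a path at the first moment when some cell $i$ has $h$ vertices outside $Z$. Call these vertices $Y$, and let $Q$ be the part of the current set inside $Z$. The last move added a vertex of cell $i$, and at most $qh=o(\ell)$ vertices lie outside $Z$. Hence $\hat\Phi_Q\ge1+\varepsilon-o(1)$ on $\Omega_i$.

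All but $\Delta$ of the hyperedges with one vertex in $Y$ and $D$ vertices in $Q$ are present. While $|Z|=O(\ell)$, the sum of the probabilities of this event over $(i,Y,Q)$ is at most
$$q\,n^h\,2^{|Z|}\,e^{O(\Delta\log\ell)}\,n^{-(1+\varepsilon-o(1))h}\le n^{-\varepsilon h/2}.$$

Add $Y$ to $Z$ and repeat. Different rounds use disjoint hyperedges, and there are $O(n^{\Lambda\ell})$ initial sets. So whp the process never lasts $\lceil3\Lambda\ell/(\varepsilon h)\rceil$ rounds. This proves the claim.

Split the induced complex $F'$ by classes of mutual reachability. Take one class $\mathcal C$ and the core $Z$ of one of its members. Splitting again by $\varphi\setminus Z$ gives families $\mathcal C\cap[\tau,U]$ with $|\tau|\le qh$ and $|U|\le m$, where $m$ is a fixed multiple of $\ell$.

**Step 2: reduction to a near-clique.** We use a simple form of the container algorithm [11], [12]. Let $n_j$ count the $j$-sets $T\subset U$ for which $\tau\cup T$ is not a clique.

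While $n_j\ge\ell^{-1/2}m^j$ for some $1\le j\le D+1$, take the least such $j$ and a vertex $v$ in the largest number of these sets. Split according to whether $v\in\varphi$. This either moves $v$ into $\tau$ or discards it.

For $j=1$, the inclusion branch is empty. For $j\ge2$, inclusion makes $n_{j-1}\ge2\ell^{-1/2}m^{j-1}$. Discarding a vertex lowers $n_{j-1}$ by at most $m^{j-2}$. So the next inclusion occurs at a smaller $j$, unless $\ell^{-1/2}m$ vertices are discarded first. Each branch therefore has $O(\sqrt\ell)$ inclusions.

At termination, $|\tau|\le2qh$. The bounds on the $n_j$ show that $\tau\cup U$ has $O(\ell^{D+1/2})$ absent hyperedges, so it is a near-clique.

**Step 3: two bounds.** First,
$$\operatorname{top}[\tau,U]\le|\tau|+\frac{D}{D+1}|U|.\tag{9}$$
If $\tau\cup U$ is a clique, the family is acyclic or $U$ is empty. Otherwise take an absent hyperedge, with vertices $v_1,\dots,v_j$ in $U$, and split by the first $v_i\notin\varphi$. This adds $i-1$ vertices to $\tau$ and removes $i\le D+1$ from $U$. Induction proves (9).

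Call $(\tau,U)$ *admissible* if $\tau\cup U$ is a near-clique and all but $2qh$ vertices $v\in\tau$ satisfy $\hat\Phi_{\tau\cup U}(x_v)<1+\varepsilon$. The pairs from Step 2 are admissible. Let $M$ be the maximum of the right side of (9) over admissible pairs.

For such a pair, put $x=a_U$ and let $y$ be the profile of the nonexceptional vertices of $\tau$. Put $\beta=1+1/D$ and $z=x+\beta y$. Expand $\hat E(z)$ multilinearly and use $\beta^{j-1}\le j$ for $1\le j\le D+1$. Together with Lemma 2, this gives
$$(E_*-\eta)|z|^{D+1}\le\hat E(z)\le\hat E(x)+\beta\int\hat\Phi_{x+y}\,dy\le(1+\varepsilon)|z|+\varepsilon.$$
Thus $|z|\le\omega+O(\varepsilon+\eta)$. The right side of (9) equals $\ell|z|/\beta+o(\ell)$, so
$$M\le(\kappa_++O(\varepsilon+\eta))\ell.\tag{10}$$

**Step 4: induction on cells.** For an admissible pair, let $\operatorname{cl}(\varphi)$ be the result of making all possible addition moves from $U$. This is a closure operator. The sets $\varphi$ and $\operatorname{cl}(\varphi)$ are mutually reachable, so $\mathcal C\cap[\tau,U]$ is a union of fibers of $\operatorname{cl}$.

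We show that each fiber has $\operatorname{top}\le M+j$ when $U$ meets $j$ cells. The case $j=0$ is immediate. Consider the fiber over a closed set $\tau\cup X$.

Suppose first that $\hat\Phi_{\tau\cup X}<1+\varepsilon$ on some cell $i$ meeting $U$. Split by $Y=\varphi\cap X\cap V_i$. Each piece is a union of closure fibers for the pair $(\tau\cup Y,X\setminus V_i)$. This pair is admissible and involves at most $j-1$ cells. Hence $\operatorname{top}\le M+j-1$.

Otherwise, closedness forces $X=U$. This fiber is the quotient of $[\tau,U]$ by the union of the other fibers, all of which fall under the first case. The long exact sequence and (9) give $\operatorname{top}\le M+j$.

We conclude that $\operatorname{top}F'\le M+q$. Since $\varepsilon$ and $\eta$ are arbitrary, (10) proves part 2. ∎

## Appendix E. Proof of Theorem 2

Proposition 2 with $B=\Omega$ handles $\kappa_-$. For $D=1$, Propositions 2 and 3 handle the open interval $(\kappa_-,\kappa_+)$. The endpoint $\kappa_+$ follows because $\varepsilon$ is arbitrary.

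Now let $D\ge2$. It suffices to take $\kappa_0<\kappa<\kappa_+$. We adapt the octahedral spheres of [5].

By (1), the measure $(1+1/D)\kappa\nu_*$ is strictly realizable. Plant it in the state $(\emptyset,[n])$, with all cell counts divisible by $D+1$. Let $R=\mathcal M$ partition $\sigma$ into hyperedges, each contained in one cell.

Under $Q_R$, the complex induced on $\sigma$ is a join of boundaries of $D$-simplices, and hence a sphere. Fix one of its top simplices. It has size $(\kappa+o(1))\ell$, and its profile is close to $\kappa\nu_*$. For small $\eta$, (1) shows that its potential exceeds $1$ by a fixed amount everywhere. It is therefore a facet of $F_n$ whp.

The fundamental cycle of the sphere has a nonzero coefficient on this facet, so it is not a boundary. Lemma 3 transfers this conclusion to the original law. ∎
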